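# Logarithmically Many Intervals Suffice for Quantitative Association Rules under Log-Concave Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative association rules are mined after each of the $n$ quantitative attributes has been cut into intervals. Srikant and Agrawal showed that, at minimum support $m$, about $2n/(m(K-1))$ equi-depth intervals per attribute preserve the support of every frequent itemset within a factor $K$. We prove that $n$ can be replaced by $O(\log n)$ when the attributes have *log-concave dependence*: each is a monotone function of one coordinate of a log-concave random vector. The marginals of the attributes and the correlations within that vector are arbitrary. For fixed $m$ and $K$ with $Km<1$, the order $\log n$ is optimal, while equi-depth partitioning needs order $n$ even for independent attributes. The optimal partitioning depends on the joint distribution. We also give an algorithm that only sorts the columns of a sufficiently large sample, and achieves $O(\log^2 n)$ in place of $n$. The main tool is a covering lemma for log-concave measures whose constants do not depend on the dimension.

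## 1 Introduction

A quantitative association rule relates ranges of attribute values, as in ⟨Temperature: 60..75⟩ and ⟨Load: 0..40⟩ ⇒ ⟨Alarm: No⟩. To mine such rules, Srikant and Agrawal [SA96] cut each quantitative attribute into base intervals and allow only ranges made of whole base intervals. More intervals lose less information, but increase the running time and the number of rules.

They measured the loss by *partial completeness*. A partitioning is $K$-complete if rounding a frequent itemset outward to base intervals multiplies its support by at most $K$. Write $\varepsilon=m(K-1)$, where $m$ is the minimum support. They proved that $2n/\varepsilon$ intervals of equal support per attribute are enough. We ask how many are really needed.

### 1.1 Where the Factor $n$ Comes From

An itemset has up to $2n$ endpoints. The bound of [SA96] charges the support of a full base interval to each one.

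For equi-depth partitioning, this charge has the right order. Take 1000 independent continuous sensor readings, each cut at its percentiles. The itemset "every reading is below its 99.9th percentile" has support about 37%. After rounding, its support is 100%.

For independent attributes, the remedy is to use thinner intervals in the tails. Dependent attributes raise two further problems.

- *"Overlap."* Many items may exclude nearly the same records. A frequent itemset can then have a very large number of endpoints far from the tails.
- *"HiddenScale."* An endpoint affects only the records that satisfy all other items. These may be a tiny, atypical part of the attribute's marginal distribution, concentrated on a much smaller scale.

### 1.2 Our Approach

We say that the quantitative attributes $A_1,\dots,A_n$ have **log-concave dependence** if $A_i=g_i(Z_i)$, where $Z$ is a log-concave random vector with nonconstant coordinates and each $g_i$ is nondecreasing.

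Examples of $Z$ are Gaussian vectors with any correlations, uniform points of convex bodies, and linear models driven by independent uniform, exponential or logistic factors. The functions $g_i$ permit any marginals, including skewed, heavy-tailed and discrete ones. Nothing is assumed about categorical attributes.

Throughout, $K>1$ and $Km<1$; if $Km\ge1$, one interval suffices. The letter $C$ denotes absolute constants.

**Theorem 1** *If the $n$ quantitative attributes have log-concave dependence, there is a $K$-complete partitioning with*

$$\text{Number of Intervals per Attribute}\;\le\;\frac{C\,\ln(2n)}{m\,(K-1)}.$$

We prove this in Sections 3 and 4. Section 5 treats finite tables and gives the sorting algorithm. Section 6 gives lower bounds and an extension to clustered data. Figure 1 summarizes the results.

| Data | Partitioning | Intervals per attribute |
|---|---|---|
| Any | Equi-depth [SA96] | about $2n/\varepsilon$ suffice |
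| Independent uniform | Equi-depth (Theorem 3) | at least $n/\ln K$ |
| Log-concave dependence | By sorting (Theorem 2) | $O(\varepsilon^{-1}\log^2 2n)$ |
| Log-concave dependence | Theorem 1 | $O(\varepsilon^{-1}\log 2n)$ |
| Independent uniform | Any (Theorem 3) | $\Omega(\log n)$ for fixed $m,K$ |

Figure 1: Number of intervals for $K$-completeness

Our constants are large and not optimized. The results determine the growth in $n$, and do not improve on [SA96] for small $n$.

### 1.3 Related Work

Other work on quantitative rules optimizes individual ranges [FMMT96] or obtains intervals by clustering [MY97]. Work on optimal discretization [KMM+21] minimizes the number of cuts needed to separate labeled points. These do not bound the number of intervals needed to preserve all frequent itemsets.

Two special cases of Theorem 1 essentially follow from work in other fields. For independent attributes, the non-equidistant grids of Doerr, Gnewuch and Srivastav [DGS05] have $O(\varepsilon^{-1}\log n)$ points per axis. For Gaussian $Z$, Nazarov's inequality [Naz03] [CCK17] yields $O(\varepsilon^{-1}\log(n/\varepsilon))$ intervals. The first argument uses the product formula for volume, and the second uses the Gaussian density.

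Livshyts [Liv14] bounds the boundary measure of polytopes for rotation-invariant log-concave measures. Cattaneo, Masini and Underwood [CMU25] treat a common threshold for identically distributed coordinates. They show that linear dependence on the dimension occurs for general copulas, and remove it under a convexity condition on the diagonal. Partial completeness requires control of all threshold vectors at once.

Our proof borrows two devices. Obtaining faces of prescribed measure by minimization goes back to Minkowski. Removing halfspaces one at a time was used by Kane [Kan14]. Our Lemma 5 is related to cap covering theorems [BL88] [Paf26], which work in a fixed dimension.

## 2 Problem Statement and Decomposition

Records are drawn from a probability distribution, and the *support* of an itemset is the probability that a record satisfies it. An itemset is *frequent* if its support is at least $m$. We impose no maximum support and no limit on rule length.

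A *partitioning* divides the real line into base intervals, separately for each quantitative attribute. The *hull* of an itemset replaces each range by the union of the base intervals that meet it. The partitioning is *$K$-complete* if the hull of every frequent itemset has at most $K$ times its support. This agrees with [SA96], since the hull is the smallest generalization over base intervals and subsets of frequent itemsets are frequent. By Lemma 1 of [SA96], every rule with minimum support then has a generalization whose support and confidence are within a factor $K$ of its own.

A *box* is a product of $n$ intervals. The *loss* of a partitioning is the supremum of $\Pr(\widehat B\setminus B)$ over boxes $B$ with hull $\widehat B$. Categorical items can only shrink this difference. Hence **a partitioning with loss at most $\varepsilon=m(K-1)$ is $K$-complete.**

**Notation** Inequalities between vectors are coordinatewise. A measure $\mu$ is log-concave if

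$$\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^{\lambda}\qquad(0<\lambda<1).\tag{1}$$

We use the following standard facts [Pre73] [Bor75].

- Log-concavity is preserved by affine maps, independent sums and restriction to convex sets.
- A full-dimensional log-concave measure has a log-concave density.
- Integrating a log-concave function over some of its variables gives a log-concave function.

For a random vector $X\in\mathbb R^N$, put $F(t)=\Pr(X\le t)$. Let $G_i$, $T_i=1-G_i$ and $f_i$ be the distribution function, tail and density of $X_i$. In the log-concave case, $f_i/G_i$ is nonincreasing and $f_i/T_i$ is nondecreasing.

We call $X$ *regular* if it is a log-concave vector plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. Then $F$ is smooth. Its partial derivative $F_i(t)$ is the integral of the density over the face $\{x_i=t_i,\ x_j\le t_j\text{ for }j\ne i\}$. Therefore

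$$0<F_i(t)\le f_i(t_i),\quad F_i\text{ is log-concave},\quad F_i\text{ is nondecreasing in }t_j\text{ for }j\ne i.\tag{2}$$

### 2.1 Problem Decomposition

We proceed in three steps.

1. Reduce boxes to one-sided thresholds for $X=(Z,-Z)$, which has $N=2n$ coordinates.
2. Reduce the choice of thresholds to the choice of one weight function per coordinate.
3. Construct weight functions of integral $O(\log N)$. (See Sections 3 and 4.)

Let $\Gamma_1,\dots,\Gamma_N$ be finite sets of real numbers, called cuts. Call $(a,a')$ *adjacent* if, for each $i$, either $a_i<a_i'$ are consecutive in $\Gamma_i\cup\{\pm\infty\}$ or $a_i=a_i'=+\infty$. The *gap* of $\Gamma$ is the maximum of $F(a')-F(a)$ over adjacent pairs.

For $X=(Z,-Z)$, the cuts induce a partitioning. For attribute $i$, mark the values $g_i(z)$ with $z\in\Gamma_i$ or $-z\in\Gamma_{n+i}$. The base intervals are the marked single values and the open intervals left over.

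**Lemma 1** *The loss of the induced partitioning is at most the gap of $\Gamma$.*

**Proof:** Fix a box $B$ with sides $B_i$. Let $O_i$ be the set of $z$ such that $g_i(z)$ lies in $\widehat B_i$ and above $B_i$. If $O_i$ is empty, put $a_i=a_i'=+\infty$.

Otherwise $g_i(O_i)$ lies in the top base interval of $\widehat B_i$. That interval also meets $B_i$, so it is not a single value. Its preimage under $g_i$ is an interval that avoids $\Gamma_i$, and so lies between consecutive $a_i<a_i'$. Every record in $\widehat B$ has $Z_i\le a_i'$, and every record with $Z_i\in O_i$ has $Z_i>a_i$.

Treat the lower ends in the same way, using $-Z_i$. A record in $\widehat B\setminus B$ then satisfies $X\le a'$ but not $X\le a$. □

A *gauge* for a regular $X$ is a family of positive, piecewise continuous, integrable functions $w_1,\dots,w_N$ such that

$$\sum_i\frac{F_i(t)}{w_i(t_i)}\le1\qquad\text{for all }t\in\mathbb R^N.$$

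**Lemma 2** *If $w$ is a gauge and $a\le a'$ in $[-\infty,\infty]^N$, then $F(a')-F(a)\le\max_i\int_{a_i}^{a_i'}w_i$.*

**Proof:** By continuity we may assume that $a$ and $a'$ are finite. Move from $a$ to $a'$ in unit time so that each $\int_{a_i}^{t_i}w_i$ grows linearly. Coordinate $i$ then has speed $\big(\int_{a_i}^{a_i'}w_i\big)/w_i(t_i)$. Apply the chain rule. □

The vector $(Z,-Z)$ is not regular, so we add Gaussian noise to it. Its coordinates have no atoms. Hence, as $\sigma\to0$, the joint distribution function converges uniformly, and each marginal quantile at a level in $(0,1)$ converges.

## 3 Partitioning by Quantiles

In Sections 3 and 4, $X$ is regular unless stated otherwise. For $N\ge2$ we put

$$L=\ln(4N),\qquad\tau=\frac1{2N},\qquad\kappa=(4N)^{-3}.$$

### 3.1 Ceilings

The intuition is as follows. Suppose that we push all faces of the region $\{x\le t\}$ outward. If their measures decay slowly, they sweep out a large probability. The total probability is 1, so their measures cannot have been large to begin with. By (2), slow decay follows once we have a destination at which no face is too small.

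**Lemma 3** *There is a point $b$, called the* ceiling, *such that $1-F(b)\le\tau/2$ and $F_i(b)\ge\kappa f_i(x)$ for all $i$ and all $x\le b_i$.*

**Proof:** Let $\Phi(b)=1-F(b)+\kappa\sum_i\ln(1/T_i(b_i))$. At the point where every $T_i$ equals $\kappa$,

$$\Phi\le N\kappa(1+3L)\le12N^2\kappa\le\tau/2.$$

The set $\{\Phi\le\tau/2\}$ is compact. Indeed, $T_i(b_i)\le1-F(b)$ bounds each $b_i$ below, and the logarithmic term bounds it above. So $\Phi$ has a minimizer $b$, and $1-F(b)\le\tau/2$. Setting the derivatives to zero gives $F_i(b)=\kappa f_i(b_i)/T_i(b_i)$. Since $f_i/T_i$ is nondecreasing, this is at least $\kappa f_i(x)$ for $x\le b_i$. □

Call $x$ *central* for coordinate $i$ if $\tau\le G_i(x)\le1-\tau$. For central $x$,

$$T_i(x)-T_i(b_i)\ge T_i(x)/2\ge\tau/2,\tag{3}$$

and in particular $x<b_i$.

Given $t$, let $S$ be the set of $i$ for which $t_i$ is central, and let $F^S$ be the distribution function of the subvector $X_S$. By (2),

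$$\sum_{i\notin S}\frac{\tau F_i(t)}{f_i(t_i)}\le\frac12,\qquad F_i(t)\le F_i^S(t_S),\qquad F_i(b)\le F_i^S(b_S)\quad(i\in S).\tag{4}$$

### 3.2 A Tentative Gauge

For $u\in[0,1]$, let $\bar u$ be the nearest point of $[\tau,1-\tau]$, and put $\ell(u)=1/(\bar u(1-\bar u))$. Direct integration gives $L\le\int_0^1\ell\le3L$.

**Lemma 4** *The functions $w_i(x)=9L\,\ell(G_i(x))f_i(x)$ form a gauge.*

**Proof:** Fix $t$, and let $S$ be as above. By Lemma 3, (2) and (4), we have $F_i^S(b_S)\ge\kappa F_i^S(t_S)$. By log-concavity, $F_i^S$ is at least $\kappa^\lambda F_i^S(t_S)$ at the point $(1-\lambda)t_S+\lambda b_S$. Integrate along this segment and use $\int_0^1e^{-\lambda x}d\lambda\ge1/(1+x)$. This gives

$$\sum_{i\in S}(b_i-t_i)F_i^S(t_S)\le1+3L.$$

Since $f_i/G_i$ is nonincreasing, $f_i(x)\le f_i(t_i)/G_i(t_i)$ for $x\ge t_i$. With (3), this gives

$$b_i-t_i\ge\frac{G_i(t_i)T_i(t_i)}{2f_i(t_i)}=\frac1{2\ell(G_i(t_i))f_i(t_i)}.$$

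So the central coordinates contribute at most $2+6L$ to $\sum_iF_i/(\ell(G_i)f_i)$. The others have $1/\ell\le\tau$ and contribute at most $1/2$, by (4). The total is at most $9L$. □

**Corollary 1** *Assume log-concave dependence. For each attribute, choose levels $0=p_0\le p_1\le\dots\le p_h=1$, with $p_1,\dots,p_{h-1}$ in $(0,1)$, such that $\int_{p_k}^{p_{k+1}}\ell\le\delta$ for all $k$. Mark the images under $g_i$ of the quantiles of $Z_i$ at the interior levels. The resulting partitioning has loss at most $9L\delta$.*

**Proof:** Apply Lemmas 4 and 2 to $(Z,-Z)$ with added noise, using the levels $1-p_k$ for $-Z_i$. Let the noise tend to zero, and apply Lemma 1. □

**Why this gauge is insufficient.** Its integral has order $L^2$. For a uniform attribute, the distance to the ceiling passes through order $L$ dyadic scales, and we have paid $L$ at each of them. We would like to pay, at each scale, only the logarithm of the factor by which the probability drops there. Those payments would telescope.

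## 4 An Optimal Gauge

In Sections 4.1 and 4.2, $X$ is a regular vector of any dimension and $t<b$ are arbitrary. Put

$$Y_i=\frac{b_i-X_i}{b_i-t_i},$$

so that $b$ corresponds to $Y=0$ and $t$ to $Y=\mathbf 1$. Let $\mu$ be the law of $Y$ restricted to $\{Y\ge0\}$, without renormalization. Write $\mu_i(y)=\mu(Y_i\le y)$. We assume that the numbers $\nu_i\ge1$ satisfy

$$\mu_i(y)\ge\mu_i(2)\,e^{-\nu_i/y}\qquad(0<y\le1).\tag{5}$$

### 4.1 A Covering Lemma

Condition (5) says that each cap $\{Y_i\le y\}$ shrinks slowly. We show that any union of caps also shrinks slowly, however the caps overlap.

**Lemma 5** *If $\nu_i\le\nu$ for all $i\in S$, then*

$$\mu(Y_i\le\tfrac12\text{ for some }i\in S)\ge e^{-9\nu}\,\mu(Y_i\le1\text{ for some }i\in S).$$

**Proof:** Number the elements of $S$ as $1,2,\dots$. We choose thresholds $y_i\in[1,2]$ in this order. Having chosen $y_j$ for $j<i$, put

$$\psi_i(y)=\mu(Y_i\le y,\ Y_j>y_j\text{ for all }j<i).$$

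For $k\ge0$, let $a_k=1+2^{-k}$ and $\Delta_k=\ln(\mu_i(2)/\psi_i(a_k))$. These numbers are nonnegative. They are bounded because $\psi_i(1)>0$. Let $k\ge0$ be the least index with $\Delta_{k+1}\le9\nu2^{k+1}$. Then

$$9\nu2^k\le\Delta_k+9\nu.\tag{6}$$

This is trivial for $k=0$ and follows from minimality for $k\ge1$. Set $y_i=a_k$ and $\gamma=2^{-k-1}/3$.

Consider the following convex subsets of $\{Y\ge0\}$:

$$\begin{aligned}
A&=\{Y_i\le a_{k+1},\ Y_j>y_j\text{ for all }j<i\},\\
B&=\{Y_i\le\gamma\},\\
D_i&=\{Y_i\le y_i/4,\ Y_j>y_j/4\text{ for all }j<i\}.
\end{aligned}$$

Since $a_{k+1}+3\gamma=y_i$ and points of $B$ have nonnegative coordinates, $D_i$ contains $\frac14A+\frac34B$. By (1), (5) and (6),

$$\mu(D_i)\ge\mu_i(2)\exp\Big(-\frac{\Delta_{k+1}}4-\frac{3\nu}{4\gamma}\Big)\ge\mu_i(2)\,e^{-9\nu2^k}\ge e^{-9\nu}\psi_i(y_i).$$

The sets $D_i$ are pairwise disjoint, and $D_i\subseteq\{Y_i\le\frac12\}$. Finally, $\sum_i\psi_i(y_i)$ is the measure of $\bigcup_i\{Y_i\le y_i\}$, which contains $\bigcup_i\{Y_i\le1\}$. □

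### 4.2 Bounding the Faces

**Lemma 6** *Under condition (5),*

$$\sum_i\frac{(b_i-t_i)F_i(t)}{\nu_i}\le C_0:=480e.$$

**Proof:** For $y\ge0$, let $V(y)=\mu(Y>y)$ and $V_i=-\partial V/\partial y_i$. By (2), each $V_i$ is positive and log-concave. Put $c_i=V_i(\mathbf 1)=(b_i-t_i)F_i(t)$.

Fix $\nu\in\{1,2,4,\dots\}$ such that the class $I=\{i:\nu/2<\nu_i\le\nu\}$ is nonempty. For $S\subseteq I$, write

$$c(S)=\sum_{i\in S}c_i,\qquad u(S)=\mu(Y_i\le1\text{ for some }i\in S).$$

Let $Q\ge1$ be the least number such that $c(S)\le Q\,u(S)$ for all $S\subseteq I$. It is finite because $u(S)>0$ for nonempty $S$. Put $\theta=e^{-9\nu}/(2Q)$.

*Step 1: finding a destination.* Fix a nonempty $S\subseteq I$. Let $y$ minimize

$$V(0)-V(y)+\theta\sum_{i\in S}c_i(1-y_i)$$

subject to $0\le y_i\le1$ for $i\in S$ and $y_i=0$ for $i\notin S$. Comparison with $y=0$ shows that $V(0)-V(y)\le\theta c(S)$.

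Let $S'=\{i\in S:y_i>\frac12\}$. The union of the caps $\{Y_i\le\frac12\}$ over $i\in S'$ has measure at most $V(0)-V(y)$. Lemma 5 therefore gives

$$c(S')\le Q\,u(S')\le Qe^{9\nu}\theta\,c(S)=c(S)/2.$$

Call the elements of $S\setminus S'$ *fast*. They carry at least half of $c(S)$. A fast coordinate $y_i$ is free to increase, so minimality gives $V_i(y)\ge\theta c_i$.

*Step 2: sweeping.* Let $z(\lambda)=(1-\lambda)\mathbf 1+\lambda y$. For fast $i$, log-concavity gives $V_i(z(\lambda))\ge\theta^\lambda c_i$. For an interval $J\subseteq[0,1]$ and fast $i$, define

$$E_i=\{Y:\text{ for some }\lambda\in J,\ Y_i=z_i(\lambda)\text{ and }Y_j>z_j(\lambda)\text{ for all }j\ne i\}.$$

These sets are disjoint. Indeed, a point lying in $E_i$ with parameter $\lambda$ and in $E_j$ with parameter $\lambda'$ would force both $\lambda'<\lambda$ and $\lambda<\lambda'$. By Fubini's theorem, $\mu(E_i)=(1-y_i)\int_JV_i(z(\lambda))\,d\lambda$. Hence

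$$\mu\Big(\bigcup_{i\text{ fast}}E_i\Big)\ge\frac{c(S)}4\int_J\theta^\lambda\,d\lambda.\tag{7}$$

*Step 3: bounding $Q$.* Take $J=[0,1]$. Since $E_i\subseteq\{Y_i\le1\}$, inequality (7) gives $c(S)\le4(1+\ln(1/\theta))\,u(S)$. This holds for every $S$, so

$$Q\le4(1+9\nu+\ln 2Q).$$

Using $\ln2Q\le Q/8+2$, we obtain $Q\le96\nu$. Thus $\ln(1/\theta)\le9\nu+\ln(192\nu)\le15\nu$.

*Step 4: adding the classes.* Take $S=I$ and $J=[\frac1{30\nu},\frac1{15\nu}]$. On this interval $\theta^\lambda\ge1/e$. A point of $E_i$ with parameter $\lambda$ has $Y_i\le1-\lambda/2$, and all its coordinates are at least $1-\lambda$. So $E_i$ lies in the shell

$$H_\nu=\Big\{\frac1{60\nu}\le1-\min_jY_j\le\frac1{15\nu}\Big\},$$

where the minimum is over all coordinates. By (7),

$$\sum_{i\in I}\frac{c_i}{\nu_i}\le\frac{2c(I)}\nu\le240e\,\mu(H_\nu).$$

Almost every point lies in at most two of the shells $H_1,H_2,H_4,\dots$. Summing over $\nu$ completes the proof. □

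### 4.3 Counting the Intervals

**Lemma 7** *Every regular vector in $\mathbb R^N$, $N\ge2$, has a gauge with $\int w_i\le2+40C_0L$ for all $i$.*

**Proof:** Let $b$ be the ceiling of Lemma 3, and put $M_i(d)=\Pr(X\le b,\ b_i-X_i\le d)$. For central $x$, write $d=b_i-x$ and define

$$\nu_i(x)=2+\int_0^1\ln\frac{M_i(2d)}{M_i(yd)}\,dy,\qquad w_i(x)=\frac{2C_0\,\nu_i(x)}{d}.$$

For other $x$, let $w_i(x)=f_i(x)/\tau$.

*The integral.* The non-central values contribute 2 to $\int w_i$. To treat the rest, put $\alpha=F_i(b)$. Conditioned on $X\le b$, the variable $b_i-X_i$ has a log-concave density on $[0,\infty)$ whose value at 0 is $\alpha/F(b)\ge\alpha$. Its tail at $d$ is therefore at most $e^{-\alpha d}$. Since $F(b)\ge\frac12$,

$$M_i(d)\ge\tfrac14\min(1,\alpha d).\tag{8}$$

By dominated convergence, $\nu_i$ is finite and continuous.

Let $x$ be central. By (3) and Lemma 3, $\tau/2\le\alpha d/\kappa$. Also

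$$\tau/2\le\Pr(X\le b,\ X_i\le x)\le e^{-\alpha d}.$$

Hence $e^{-4L}\le\alpha d\le L$, and $r=\ln(\alpha d)$ lies in $[-4L,L]$.

The function $\omega(r)=-\ln M_i(e^r/\alpha)$ is nonnegative and nonincreasing. For $0<y\le1$, telescoping and (8) give

$$\begin{aligned}
\int_{-4L}^{L}\big(\omega(r+\ln y)-\omega(r+\ln2)\big)\,dr
&\le\ln(2/y)\;\omega(-4L+\ln y)\\
&\le\ln(2/y)\,\big(4L+\ln(4/y)\big).
\end{aligned}$$

Changing variables from $x$ to $r$, we conclude that

$$\int_{\text{central}}\frac{\nu_i(x)}{b_i-x}\,dx\le10L+\int_0^1\ln(2/y)\big(4L+\ln(4/y)\big)\,dy\le20L.$$

*The gauge inequality.* Fix $t$, and let $S$ be its set of central coordinates. We apply Lemma 6 to $X_S$, $t_S$ and $b_S$, so we must check (5).

Let $i\in S$ and $d=b_i-t_i$. Dropping the constraints outside $S$ adds probability at most $\tau/2$. Moreover, $M_i(2d)\ge T_i(t_i)-\tau/2\ge\tau/2$. Hence

$$\mu_i(y)\ge M_i(yd),\qquad\mu_i(2)\le M_i(2d)+\tau/2\le2M_i(2d).$$

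The integrand defining $\nu_i(t_i)$ is nonnegative and nonincreasing in $y$. So, for $0<y\le1$,

$$y\ln\frac{\mu_i(2)}{\mu_i(y)}\le\ln2+y\ln\frac{M_i(2d)}{M_i(yd)}\le\nu_i(t_i),$$

which is (5). By Lemma 6 and (4), the coordinates in $S$ contribute at most $\frac12$ to $\sum_iF_i(t)/w_i(t_i)$. By (4), so do the others. □

**Proof of Theorem 1:** Add Gaussian noise to $(Z,-Z)$, small enough to change its distribution function by at most $\varepsilon/4$ everywhere. Take the gauge of Lemma 7. Cut each axis into $O(L/\varepsilon)$ pieces on which $w_i$ has integral at most $\varepsilon/2$.

By Lemma 2, the gap is at most $\varepsilon/2$ with the noise, and hence at most $\varepsilon$ without it. By Lemma 1, the induced partitioning has loss at most $\varepsilon$. It has $O(L/\varepsilon)$ intervals per attribute, where $L=\ln(8n)$. □

## 5 Algorithm

We now consider a table of $R$ independent records from a distribution with log-concave dependence. Support refers to the table, and $\beta\in(0,1)$ is a failure probability.

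Boxes have VC dimension $2n$. By the uniform convergence theorem [VC71], if

$$R\ge C\varepsilon^{-2}\big(n\ln(2/\varepsilon)+\ln(2/\beta)\big),\tag{9}$$

then with probability at least $1-\beta/2$ the support of every box is within $\varepsilon/4$ of its probability. On this event, every partitioning with loss at most $\varepsilon/2$ for the distribution is $K$-complete for the table. Thus the bound of Theorem 1 also holds for such tables, with probability at least $1-\beta/2$.

The partitioning of Theorem 1 uses the joint law of $Z$. The following algorithm needs to know neither that law nor the functions $g_i$. As before, $N=2n$.

1. **Level Phase.** Put $h=\lceil162L^2/\varepsilon\rceil$. Compute $0=p_0<\dots<p_h=1$ so that all the integrals $\int_{p_k}^{p_{k+1}}\ell$ have the same value $\delta$.
2. **Sort Phase.** Sort each quantitative column. For $0<k<h$, mark its $\lceil p_kR\rceil$-th smallest value.
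3. **Output Phase.** Return the marked values and the open intervals left over.

Away from the extreme tails, these levels are equally spaced in $\ln(p/(1-p))$. The same scale is used in one-dimensional quantile summaries [DE19].

**Theorem 2** *Assume log-concave dependence and $R\ge Cn\varepsilon^{-2}\ln^3(2n/(\varepsilon\beta))$. The algorithm makes $O(nR\log R)$ comparisons and returns $O(\varepsilon^{-1}\ln^2(2n))$ intervals per attribute. With probability at least $1-\beta$, the result is $K$-complete for the table.*

**Proof:** Only the last claim needs proof. Note that $\varepsilon/(163L)\le\delta\le\varepsilon/(54L)$.

The $k$-th marked value of attribute $i$ is the image under $g_i$ of the $u_k$-quantile of $Z_i$, where $u_k$ is the $\lceil p_kR\rceil$-th smallest of $R$ independent uniform variables. We claim that, with high probability, $p_{k-1}<u_k\le p_{k+1}$.

Put $v=1/\ell(p_k)\ge\tau/2$. Since $|(\ln\ell)'|\le\ell$, the function $\ell$ changes by a factor of at most $e^\delta\le2$ between consecutive levels. So, for $p=p_{k\pm1}$, we have $|p-p_k|\ge\delta v/2$ and $p(1-p)\le2v$.

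The claim can fail only if the number of uniform variables below one of these two levels deviates from its mean by at least $R\delta v/2$. By Bernstein's inequality, this has probability at most $2\exp(-R\delta^2\tau/C)$. A union bound shows that the claim holds for all attributes and levels with probability at least $1-\beta/2$.

Corollary 1 then applies to the levels $u_k$ with $3\delta$ in place of $\delta$. The loss for the distribution is at most $27L\delta\le\varepsilon/2$. Our assumption on $R$ implies (9), which finishes the proof. □

The mining algorithm of [SA96] can be run on this partitioning unchanged. For fixed $m$ and $K$, the number of ranges per attribute falls from order $n^2$ to $O(\log^4n)$.

## 6 Lower Bounds and Clustered Data

**Theorem 3** *Let the $n$ attributes be independent and uniform on $[0,1]$, and put $\rho=\ln(K/m)/\ln(1/(Km))$.*

*(i) Every $K$-complete partitioning has an attribute with at least $\ln n/\ln\rho-1$ intervals.*

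*(ii) A $K$-complete equi-depth partitioning with $q$ intervals per attribute has $q\ge n/\ln K$.*

**Proof:** (i) We may assume $n>\rho$. Suppose that each attribute has at most $q$ intervals. Put $s=\frac12\ln(K/m)$, so that $s+s/\rho=\ln(1/m)$ and $s-s/\rho=\ln K$.

Consider thresholds $e^{-z}$ with $s/n\le z\le s/\rho$. Here $\ln z$ ranges over an interval of length $\ln(n/\rho)$. Fix $\theta$ with $(n/\rho)^{-1/q}<\theta<1$. By the pigeonhole principle, each attribute has a $z_i$ in this range such that $e^{-z_i}$ and $e^{-\theta z_i}$ lie in the same base interval.

Take the least $j$ with $z_1+\dots+z_j\ge s$. This sum is less than $\ln(1/m)$, so the itemset $\{0\le A_i\le e^{-z_i}:i\le j\}$ is frequent. Its hull has at least $e^{(1-\theta)s}$ times its support. Hence $(1-\theta)s\le\ln K$, that is, $\theta\ge1/\rho$. It follows that $(n/\rho)^{1/q}\le\rho$, which is the claim.

(ii) For $1-1/q<x<1$, the box $[0,x]^n$ has support $x^n$ and its hull has support 1. If $(1-1/q)^n<1/K$, we can choose $x$ with $m<x^n<1/K$, contradicting $K$-completeness. Hence $e^{-n/q}\ge(1-1/q)^n\ge1/K$. □

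For $K\le m^{-1/2}$ we have $\ln\rho\le4(K-1)/\ln(1/m)$. So, for fixed $m$ and large $n$, Theorem 1 also has the optimal dependence on $K-1$ in this range.

**Clustered Data.** The relation between clustering and partial completeness was left as future work in [SA96]. Our results give an answer for mixtures.

**Corollary 2** *Suppose that the distribution is a mixture of $k$ components with log-concave dependence and one arbitrary component of weight at most $\varepsilon/2$. Then there is a $K$-complete partitioning with $O(k\varepsilon^{-1}\ln(2n))$ intervals per attribute.*

**Proof:** Partition each of the $k$ components with loss at most $\varepsilon/2$, as in the proof of Theorem 1. Take the common refinement. Refinement only shrinks hulls, so the loss for the mixture is at most $\varepsilon$. □

The marginals of the mixture alone do not suffice for this.

**Lemma 8** *Let $Km<\frac12$. Suppose that a deterministic rule partitions each attribute into at most $q$ intervals, using only its marginal distribution and $n,m,K$. If the rule is $K$-complete for all mixtures of two log-concave distributions, then $q\ge n/(2\ln K)$.*

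**Proof:** Consider the partition assigned to the uniform marginal on $[0,1]$. Some base interval meets $[\frac12,1]$ in an interval with endpoints $p<p'$ and $p'-p\ge1/(2q)$. Mix the uniform distributions on $[0,p']^n$ and $[p',1]^n$ with weights $p'$ and $1-p'$. All marginals are uniform.

For $p<x<p'$, the box $[0,x]^n$ has support $p'(x/p')^n$, and its hull has support at least $p'$. Since $p'/K>m$, completeness forces $(p/p')^n\ge1/K$. As $p/p'\le1-1/(2q)$, the claim follows. □

## 7 Conclusions

For attributes with log-concave dependence, and for fixed minimum support and completeness level with $Km<1$, the worst-case number of intervals needed per attribute is $\Theta(\log n)$. Equi-depth partitioning needs $\Theta(n)$ on the same class. On a sufficiently large sample, sorting each column achieves $O(\log^2n)$. For mixtures of boundedly many such distributions, $O(\log n)$ intervals still suffice. When $Km<\frac12$, deterministic rules that see only the marginals of a mixture need $\Omega(n)$.

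**Future Work:**

- Theorem 1 is an existence result. We do not know whether $O(\log n)$ intervals can be found efficiently from the table, or whether that many levels of the kind used in Section 5 already suffice.
- Our upper bound contains the factor $1/m$, while Theorem 3 gives $\ln(1/m)$. The joint dependence on $m$ and $n$ remains open.
- We have run no experiments. It remains to be seen how many attributes a real table must have before these partitionings outperform equi-depth.
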